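# Fixed-size curl-free ReLU diffusion is TC⁰ in polynomial time – A little curl is Turing-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2025) contrasted diffusion with exact scores, which is limited to $\mathsf{TC}^0$, with unconstrained diffusion, which can simulate Turing machines. We sharpen this contrast for continuous-time diffusion driven by one fixed ReLU network, where the prompt sets the initial mean and the token is read from polyhedral regions. If the network is a gradient field, then polynomial sampling time gives exactly non-uniform $\mathsf{TC}^0$. This holds in every fixed dimension, with no assumption on score accuracy or convergence. Without the gradient condition, polynomial time gives exactly $\mathsf{P/poly}$. Indeed, a network on $\mathbb R^4$ with arbitrarily small Lipschitz constant simulates a one-tape Turing machine with quadratic slowdown, and with high probability Brownian noise never corrupts the run. For time-independent networks with Lipschitz constant below $1/2$, the dichotomy persists at infinite time, where the separation is unconditional.

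## 1. Introduction

A diffusion sampler calls its network many times in succession. How much sequential computation can those calls perform?

Liu [1] studied two extremes. At one, a shallow network computes an exact score, and rapid convergence confines the model to $\mathsf{TC}^0$. At the other, an unconstrained force field steers a "pinball" through the states of a counter machine. Later limitations [2, 3] also assume an exact or accurate score. This suggests that a network gains sequential power by matching the score badly.

A score has a more basic property than accuracy, however: it is a gradient. Trained networks need not be gradients, and whether to force them to be is a debated design choice [4, 5]. We show that, for a fixed ReLU network run for polynomial time, this property alone forces $\mathsf{TC}^0$. The network may be arbitrarily inaccurate, and the process may never converge.

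Some restriction on the network is needed. Smooth gradient flows can be Turing-complete [6], and symmetric continuous-time networks are universal when their size grows with the input [7]. Liu allows growing networks and infinite time, so neither that theorem nor ours contains the other.

We then construct an example showing that "curl-free" cannot be relaxed to "small curl", unless $\mathsf{TC}^0=\mathsf{P/poly}$. The example also improves the pinball of [1], which uses infinitely many grooves, incurs the exponential slowdown of counter machines, and needs a cell size chosen according to the running time. Ours is a finite network with quadratic slowdown, and its failure bound covers an infinite run.

Noiseless universality is known for iterated piecewise linear networks [8], including ReLU networks of width four [9]. Analytic and polynomial differential equations can compute under small bounded perturbations [10, 11]. Brownian increments are unbounded, and on bounded state spaces Gaussian noise destroys universality [12]. Our machine survives because the expanding term $x/2$ in the reverse diffusion outruns the noise.

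## 2. Setup

Constants $C,c>0$ and $O(\cdot)$ may depend on the fixed model, but never on the input or the running time.

### 2.1 Diffusion modeling

We use the pinball equation of [1],
$$dX_t=b(X_t,t)\,dt+dW_t,\qquad b(x,t)=\tfrac12x+f(x,t),\tag{1}$$
where $f:\mathbb R^d\times\mathbb R\to\mathbb R^d$ is a finite ReLU network with real weights. Such networks compute exactly the continuous piecewise affine functions with finitely many pieces [13].

For any such function we fix finitely many hyperplanes, called **walls**, so that it is affine on each of the resulting **cells**. We call $f$ **curl-free** if $f(\cdot,t)$ is a gradient for every $t$. Its Jacobian in $x$ is then symmetric on every cell.

A field is **homogeneous** if $b(\lambda x)=\lambda b(x)$ for $\lambda>0$. Its walls can be taken to be $\nu_i\cdot x=0$ with $|\nu_i|=1$. Its **localization** at $u$ is the homogeneous field
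$$b_u(x)=\lim_{\varepsilon\downarrow0}\frac{b(u+\varepsilon x)-b(u)}{\varepsilon}.$$
This field needs only the walls through $u$, and its matrices are among those of $b$. It agrees with $b$ at points lying on the same side as $u$ of all other walls.

### 2.2 Circuit complexity

As in [1], $\mathsf{TC}^0$ means non-uniform threshold circuits of constant depth and polynomial size. These can sort, look up polynomial-size tables, and add or multiply polynomially many binary numbers [14]. Dropping the depth bound gives $\mathsf{P/poly}$.

We also need the structure $\mathbb R_{\rm an}$. A **restricted analytic function** is a function analytic near $[-1,1]^k$, set to zero outside that cube. A set or function is **definable** if it has a first-order definition over the ordered real field with these functions. A **term** is built from variables and real constants using ring operations, restricted analytic functions, reciprocals and roots, with undefined values set to zero.

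We use these standard facts [15, 16].

- Every definable set is a Boolean combination of sign conditions on terms. Every definable function is given piecewise by finitely many terms.
- A definable function on $\mathbb R^k$ is continuous, with locally constant sign, outside a closed definable set of dimension below $k$.
- A definable function of $\varepsilon>0$ is $O(\varepsilon^{-C})$ as $\varepsilon\to0$.
- The $\varepsilon$-neighborhood of a bounded definable subset of $\mathbb R^k$ of dimension below $k$ has volume $O(\varepsilon)$, for $\varepsilon\le1$.

### 2.3 Language modeling

A **pinball model** has three parts:

- one network $f$, used for all input lengths;
- a fixed partition of $\mathbb R^d$ into token regions, each a finite Boolean combination of half-spaces;
- a $\mathsf{TC}^0$ encoder sending a word $w$ of length $n$ to a fixed-point vector $\operatorname{enc}(w)$ with $\operatorname{poly}(n)$ bits.

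We run (1) from $X_0\sim\mathcal N(\operatorname{enc}(w),I_d)$. After translating coordinates, this is the same as starting from pure noise and supplying the prompt as a shift to the drift and the readout.

The model **solves** a problem at time $T(n)\ge1$ if the correct token is more probable than every other token by a fixed positive constant. It solves the problem **at infinite time** if the token probabilities converge and their limits have such a gap.

### 2.4 Stack machines

This subsection is used only in Section 4. Let $M$ be a one-tape Turing machine whose head moves at every step. We store the right part of its tape on stack 1 and the left part on stack 2, each with a bottom marker $\#$. Following Bennett's idea [17], we make the dynamics injective by leaving **records** $\langle q,j,a\rangle$ among the tape symbols.

A control state $(q,j)$ means that $M$ is in state $q$ and scans the first non-record symbol of stack $j$. If $q$ is not halting, pop stack $j$ and do one of the following.

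- **Skip.** If the symbol is a record, push it onto the other stack.
- **Act.** Otherwise call it $a$. If $a=\#$, put it back and read it as a blank. Suppose $M$ writes $a'$, enters $q'$, and moves toward stack $j'$. Push $\langle q,j,a\rangle$ and then $a'$ onto the stack opposite to $j'$, and enter $(q',j')$.

We start in $(q_0,1)$ with stacks $w\#$ and $\#$. Simulating $S$ steps of $M$ takes at most $S^2$ instructions.

Distinct instructions entering $(q',j')$ push prefix-incomparable strings onto the stack opposite to $j'$. Indeed, a skip leaves a record on top, while an act leaves a tape symbol above a record identifying the instruction.

## 3. Main theorem

**Theorem 1.** *Consider a pinball model whose network $f$ is curl-free.*

*(a) Every problem it solves at a time $T(n)\le\operatorname{poly}(n)$ is in $\mathsf{TC}^0$.*

*(b) Suppose also that $f$ is time-independent and that all eigenvalues of its Jacobians exceed $-1/2$. Then every problem it solves at infinite time is in $\mathsf{TC}^0$.*

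The eigenvalue condition holds whenever $\operatorname{Lip}(f)<1/2$.

The noisy ball may cross walls infinitely often. Nevertheless, we will divide its run into $O(1)$ intervals, each with a fixed set of nearby walls. On each interval the motion splits into a linear part, which has a closed form, and a nonlinear part confined to a polynomial-size ball, which can be tabulated.

We need three lemmas. The first is a uniform switching bound of the kind studied by Shen [18]. We give a proof using the idea behind Rolle's theorem for curves [19].

**Lemma 1.** *Let $b$ be any continuous piecewise affine field. For every solution of $\dot x=b(x)$, the interval $[0,1]$ can be cut into $O(1)$ intervals, on each of which $x$ stays in one closed cell.*

**Proof.** By adding a constant coordinate, assume $b$ is homogeneous. We induct on the number $m$ of walls, the case $m=0$ being trivial.

Fix the matrix $J$ of one cell. Put
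$$y_k=(\nu_i\cdot J^kx)_{i\le m},\qquad Y_k=(y_0,\dots,y_k).$$
Crossing wall $i$ changes the matrix by some $\alpha\nu_i^{\top}$, so $|b(x)-Jx|\le C|y_0|$. Hence
$$\dot Y_k=w_k+O(|Y_k|),\qquad w_k=(0,\dots,0,y_{k+1}).$$
Cayley–Hamilton gives $|\dot Y_d|\le C|Y_d|$. If $Y_d$ ever vanishes, then $x$ stays on all walls and we are done.

Otherwise we show, by descending induction, that $Y_k$ has $O(1)$ zeros and that its direction $\hat Y_k=Y_k/|Y_k|$ has total length $O(1)$ between them. This holds for $k=d$. Given it for $k+1$, cut time into $O(1)$ open intervals on which $Y_{k+1}\ne0$ and either $|w_k|\le2|Y_k|$ throughout or $|w_k|\ge|Y_k|$ throughout.

In the first case, $Y_k\neq0$ and $\hat Y_k$ has bounded speed. In the second, $\hat w_k$ has length $O(1)$. Let $\theta$ be the angle between $Y_k$ and $w_k$, and put $\omega=|w_k|\sin\theta/|Y_k|$. The term $w_k$ turns $\hat Y_k$ toward $\hat w_k$ at speed $\omega$, so almost everywhere
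$$|\hat Y_k'|\le\omega+C,\qquad \theta'\le-\omega+|\hat w_k'|+C.$$
At a zero of $Y_k$ we have $\dot Y_k=w_k\ne0$. Thus $\theta$ tends to $\pi$ just before the zero and to $0$ just after it, and gains $\pi$ between consecutive zeros. The second inequality therefore bounds the number of zeros, and then bounds $\int\omega$. This proves the claim.

Finally, cover the unit sphere of the subspace $\{(\nu_i\cdot x)_i:x\in\mathbb R^d\}$ by finitely many open caps, on each of which the nonzero coordinates of the center keep their signs. Cut time into $O(1)$ open intervals on which $\hat y_0$ stays in one cap. There $x$ follows a localization with fewer walls, and induction applies. ∎

The next lemma uses symmetry to make the number of intervals independent of the duration, even under perturbation. Its control-function argument follows the method of Łojasiewicz, as used in the proof of the gradient conjecture [20].

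**Lemma 2.** *Let $b$ be homogeneous, continuous and piecewise linear, with symmetric matrices. Let $T\ge1$ and $K>0$. Suppose an absolutely continuous path satisfies $|\dot x-b(x)|\le K$ on an interval of length at most $T$. Then that interval can be cut into at most $C$ subintervals, on each of which every wall is either*

- ***near:*** *$|\nu_i\cdot x|\le CKT$ throughout, or*
- ***far:*** *$|\nu_i\cdot x|\ge K$ throughout.*

**Proof.** Scale so that $K=1$. We induct on $d+m$, the case $m=0$ being trivial.

Suppose a unit vector $u$ lies on all walls and satisfies $b(u)=\lambda u$. It is then an eigenvector of every matrix of $b$, so by symmetry they all preserve $u^\perp$. Projecting the path onto $u^\perp$ preserves the hypothesis and all the values $\nu_i\cdot x$, and induction applies. We may therefore assume there is no such $u$.

On the unit sphere define
$$R(u)=u\cdot b(u),\qquad v(u)=b(u)-R(u)u.$$
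By compactness, there is $c_0\in(0,1]$ and a finite cover of the sphere by open caps of two kinds:

1. The center misses some wall, and $|\nu_i\cdot u|\ge c_0$ on the cap for every wall it misses.
2. The center lies on all walls, and $|v|\ge c_0$ on the cap.

Enlarging $T$ by a constant factor, assume $T\ge1/c_0$. Write $x=ru$ with $r=|x|$. Symmetry gives $\nabla(x\cdot b(x))=2b(x)$, so wherever $r\ge T$,
$$|\dot u-v|\le\frac1T,\qquad \Big|\frac{\dot r}{r}-R\Big|\le\frac1T,\qquad \dot R=2v\cdot\dot u\ge|v|^2-\frac1{T^2}.\tag{2}$$

*The radius has no large excursions.* Consider a time $t$ in an excursion above $r=T$ that begins and ends at $r=T$. If $R(t)\ge0$, then (2) gives $\dot r/r\ge-2/T$ for the rest of the excursion. If $R(t)\le0$, it gives $\dot r/r\le2/T$ on the earlier part. Either way $r(t)\le e^2T$.

All walls are therefore near between the first and last times at which $r\le T$. It remains to treat an interval on which $r\ge T$.

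*The direction has bounded length.* Let $\Lambda$ be the finite set of all eigenvalues of all matrices of $b$. The value $R$ lies in its convex hull. If $\lambda_-<R<\lambda_+$ for consecutive elements of $\Lambda$, and $J$ is the current matrix, then $(J-\lambda_-)(J-\lambda_+)$ is positive semidefinite. Hence
$$|v|^2=|Ju|^2-R^2\ge(R-\lambda_-)(\lambda_+-R).$$
So $\operatorname{dist}(R,\Lambda)\le A^2|v|^2$ for a constant $A>0$. The function
$$\Theta(R)=\int_0^R\big(\operatorname{dist}(s,\Lambda)+T^{-2}\big)^{-1/2}ds$$
is bounded on the range of $R$, uniformly in $T$. By (2),
$$\frac{d}{dt}\Theta(R)\ge\frac{|v|^2}{A|v|+1/T}-\frac1T\ge\frac{|v|}{A}-\frac{1+A^{-2}}{T}.$$
Thus $\int|v|\,dt=O(1)$, and $u$ has length $O(1)$. We can therefore cut time into $O(1)$ intervals on which $u$ stays in one cap.

In a cap of the first kind, the walls missing the center are far. The path satisfies the hypothesis for the localization at the center, so induction handles the remaining walls.

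A stay in a cap of the second kind has duration $O(1)$, since $\int|v|\,dt=O(1)$. By Gronwall's inequality, the path is then within a constant $C_1$ of an exact solution $\bar x$. Lemma 1 gives $O(1)$ pieces on which each $\nu_i\cdot\bar x$ is a sum of at most $d$ real exponentials. Unless it is constant, such a sum takes each value $\pm(C_1+1)$ at most $d$ times. After cutting at these times, every wall is near or far. ∎

The ball can move exponentially fast, so even one short step requires high relative precision. The last lemma supplies it.

**Lemma 3.** *Let $\Psi:[-2,2]^k\to\mathbb R$ be Lipschitz and definable. Threshold circuits of constant depth and size $\operatorname{poly}(p)$ approximate $\Psi$ on $[-1,1]^k$ to within $2^{-p}$.*

**Proof.** It suffices to achieve error $O(2^{-p})$ on the grid of mesh $2^{-p}$.

By Section 2.2, $\Psi$ is evaluated by testing the signs of finitely many terms and then selecting a term. Collect all their subterms, together with $1\pm u$ for each argument $u$ of a restricted analytic function. Outside a closed definable set $\Sigma$ of dimension below $k$, all of these are continuous with locally constant sign.

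Consider the points of the cube at distance at least $\varepsilon$ from $\Sigma$, for small $\varepsilon$. By compactness and polynomial boundedness, each collected term is there either zero or of absolute value in $[\varepsilon^C,\varepsilon^{-C}]$. We can therefore evaluate the terms from the bottom up with $O(p+\log(1/\varepsilon))$ bits, deciding every sign correctly.

Each operation is in $\mathsf{TC}^0$. A restricted analytic function uses one of finitely many hard-wired Taylor expansions. Reciprocals and roots do the same after scaling by a power of two.

To avoid $\Sigma$, shift the input uniformly within $[-2^{-p},2^{-p}]^k$. For a suitable $\varepsilon=2^{-O(p)}$, the shifted point is $\varepsilon$-far from $\Sigma$ with probability at least $0.9$. Hoeffding's inequality and a union bound give $O(p)$ fixed shifts such that, for every grid point, most of them succeed. Output the median of the resulting values. ∎

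**Proof of Theorem 1.** We may assume $n$ is large. Write the walls as the zero sets of
$$\ell_i(x,t)=\nu_i\cdot x+\tau_it+c_i,\qquad|\nu_i|\in\{0,1\},$$
and include the boundaries of the token regions among them.

Let $b_0(x)=\lim_{\lambda\to\infty}b(\lambda x,0)/\lambda$. This field is continuous and homogeneous, with symmetric matrices and walls $\nu_i\cdot x=0$ for $\nu_i\neq0$. Moreover,
$$|b(x,t)-b_0(x)|\le C(1+|t|).\tag{3}$$
Indeed, at points farther than a fixed constant from these walls, $b(\cdot,0)$ and $b_0$ have the same matrix. Every point is within bounded distance of such a point, and both fields are Lipschitz.

*Step 1: Splitting the drift.* A **type** $\sigma$ selects a set $I$ of walls with $\nu_i\ne0$, and a side of every other wall. We require the open convex set $\Omega_\sigma\subseteq\mathbb R^{d+1}$ cut out by these sides to be nonempty. There are $O(1)$ types.

Crossing wall $i\in I$ changes the affine formula for $b$ by $\alpha\ell_i$ for some vector $\alpha$. Symmetry of $\alpha\nu_i^\top$ forces $\alpha$ to be parallel to $\nu_i$. Thus, on $\Omega_\sigma$,
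$$b(x,t)=Jx+a(t)+\sum_{i\in I}\gamma_i\,\ell_i(x,t)\,\nu_i.\tag{4}$$
Here $J$ is a fixed symmetric matrix, $a$ is affine, and the scalars $\gamma_i$ depend only on the signs of $(\ell_j)_{j\in I}$.

Let $G$ be the span of all $J^k\nu_i$ with $i\in I$ and $k\ge0$. Let $P$ and $Q$ be the orthogonal projections onto $G$ and $G^\perp$. Both commute with $J$, so on $\Omega_\sigma$,
$$Pb(x,t)=\beta(Px,t),\qquad Qb(x,t)=JQx+Qa(t).\tag{5}$$
The function $\beta$ is Lipschitz on the projection of $\Omega_\sigma$. Fix a Lipschitz extension to $G\times\mathbb R$.

We will need the following bound. Suppose a path satisfies $|\dot x-Jx|\le D_0$ and $|\nu_i\cdot x|\le D_0$, for all $i\in I$, on $[t,t+h]$ with $h\le1$. Then
$$|Px(t)|\le CD_0h^{-d}.\tag{6}$$
To prove it, let $\Pi_\lambda$ be the spectral projections of $J$. Variation of constants gives
$$\sum_\lambda e^{\lambda s}\,(\Pi_\lambda\nu_i)\cdot x(t)=O(D_0)\qquad(0\le s\le h).$$
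Sampling at multiples of $h/d$ and inverting a Vandermonde matrix bounds each coefficient by $CD_0h^{-d}$. The vectors $\Pi_\lambda\nu_i$ span $G$, so (6) follows.

*Step 2: Discretizing.* Set
$$N=\lceil nT^2\rceil,\qquad h=T/N,\qquad\delta=h^2,\qquad\xi_k=W_{(k+1)h}-W_{kh}.$$
Let $\Phi_{k,s}$ be the noiseless flow from time $kh$ to time $kh+s$, and put $\Phi_k=\Phi_{k,h}$.

The maps $\Phi_k$ can be evaluated to polynomially many bits in $\mathsf{TC}^0$. To see this, adjoin time and a constant coordinate, making the equation autonomous and homogeneous. By Lemma 1, its flow on a bounded set over bounded times consists of boundedly many matrix exponentials. Quantifying over the switching times and cells shows that this flow is definable. Now scale the input by a power of two and apply Lemma 3.

Consider any sequence in which $x_k$ depends only on $w,X_0,\xi_0,\dots,\xi_{k-1}$, and
$$|x_0-X_0|\le5\delta,\qquad|x_{k+1}-\Phi_k(x_k)-\xi_k|\le5\delta.\tag{7}$$
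We claim that the token laws of $x_N$ and $X_T$ differ by $o(1)$. Define a continuous adapted process by $Y_0=X_0$ and
$$Y_{kh+s}=\Phi_{k,s}(x_k)+(1-s/h)(Y_{kh}-x_k)+W_{kh+s}-W_{kh}\qquad(0\le s\le h).$$
Then $|Y_{kh}-x_k|\le5\delta$. The drift of $Y$ differs from $b(Y_t,t)$ by $O(\delta/h+|W_t-W_{kh}|)$. Girsanov's entropy bound gives
$$\mathrm{KL}(Y_T\,\|\,X_T)=O(Th)=O(1/n).$$
Given the past up to time $T-h$, the vector $Y_T$ is Gaussian with covariance $hI_d$. It is therefore within $5\delta$ of a token boundary with probability $O(\delta/\sqrt h)$. Pinsker's inequality finishes the claim.

*Step 3: Finding constantly many intervals.* Call the noise **good** if $|X_0-\operatorname{enc}(w)|\le n$ and all $|\xi_k|\le1/2$. This has probability $1-o(1)$. For good noise, interpolate any sequence satisfying (7) by
$$x(kh+s)=\Phi_{k,s}(x_k)+\frac sh\big(x_{k+1}-\Phi_k(x_k)\big).$$
This path stays within distance 1 of the noiseless arcs. By (3), it satisfies $|\dot x-b_0(x)|\le K$ for $K=C(1/h+T)$. Enlarge the constant so that also $K>1+|\tau_it+c_i|$ on $[0,T]$.

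Apply Lemma 2 to $b_0$. Make further cuts at the walls with $\nu_i=0$, and count $0$ and $T$ as cuts. Each of the resulting $O(1)$ intervals has a type $\sigma$, whose set $I$ consists of its near walls.

Call step $k$ **regular** if $[kh,(k+1)h]$ contains no cut. All but $O(1)$ steps are regular. During a regular step, both the interpolated path and the noiseless arc lie in $\Omega_\sigma$. By (4), we may apply (6) with $D_0=CKT$ to get
$$|Px_k|\le D:=CKTh^{-d}=\operatorname{poly}(n).\tag{8}$$

*Step 4: Simulating an interval at once.* We construct a sequence satisfying (7) in **phases**, which try the types in a fixed cyclic order. Like speculative decoding [21], each phase proposes a continuation and keeps the part that passes a check.

Let $x_0$ be $X_0$ rounded to within $\delta$. A phase of type $\sigma$ starting at index $j$ does the following.

1. Round $Px_j$, to within $\delta$, to a point $p_j$ of a fixed grid in $G$ of mesh $c\delta$. If $|p_j|>D+1$, replace it by $0$. Put $q_j=Qx_j$.
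2. Define $(p_k,q_k)$ for $k>j$ by alternately following the split field (5) for time $h$ and adding the projections of the corresponding noise increment.
3. Propose $\hat x_j=x_j$ and, for $k>j$, an approximation $\hat x_k$ within $\delta$ of $p_k+q_k$.
4. For every $k\ge j$, compute $|\hat x_{k+1}-\Phi_k(\hat x_k)-\xi_k|$ to within $\delta$. Step $k$ passes if the result is at most $4\delta$.
5. Keep the proposals up to the first failing step $k$. Set $x_{k+1}$ within $\delta$ of $\Phi_k(x_k)+\xi_k$, and start the next phase at $k+1$.

The procedure stops when $x_N$ is defined. Its output satisfies (7). Neither the proposal for $x_{k+1}$ nor its test uses noise after $\xi_k$, so Step 2 applies.

For good noise there are only $O(1)$ phases. Apply Step 3 to the completed sequence. Suppose a phase of type $\sigma$ starts at a regular step of an interval of the same type. By (8), $p_j$ is not replaced by zero.

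At every regular step of that interval, $\Phi_k(x_k)$ agrees with the split flow. This flow is $2$-Lipschitz over time $h$, so the tested discrepancy is at most $3\delta$. The phase therefore passes all remaining regular steps of the interval. Since the types are tried cyclically, only $O(1)$ phases start at regular steps of each interval. Only $O(1)$ start at other steps.

*Step 5: Building the circuit.* Fix a good noise realization as advice. All numbers have polynomially many bits, since solutions grow at most exponentially in $T$.

The value $p_k$ is determined by $(\sigma,j,k,p_j)$. There are polynomially many such tuples, so we tabulate it. The value $q_k$ is $e^{(k-j)hJ}Qx_j$ plus a vector determined by $(\sigma,j,k)$, and we tabulate these matrices and vectors too.

Thus all proposals and tests of one phase can be computed in parallel in $\mathsf{TC}^0$. Composing $O(1)$ phases computes $x_N$, with size and depth bounds independent of the noise. We read its token to precision $\delta$, which changes the token law by $o(1)$, as in Step 2.

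For random good noise, the correct token retains a constant advantage. As in [1, 22], Hoeffding's inequality and a union bound give $O(n)$ realizations whose plurality vote is correct on every word of length $n$. This proves (a).

*Step 6: Infinite time.* Under the hypotheses of (b), we take the walls to be time-independent, and every matrix of $b$ has eigenvalues at least some $\kappa>0$. We show that, with probability $1-o(1)$, the token never changes after a polynomial time.

First, for $t\ge1$, $X_t$ lies in any given slab of width $\eta$ with probability $O(1/\log(1/\eta))$. Indeed, condition on $X_{t-1}$ and subtract its noiseless image at time $t$. By Gronwall and Girsanov, the result has relative entropy $O(1)$ with respect to $\mathcal N(0,I_d)$, which gives the bound.

Choose a polynomial $t_0\ge n+\log(1+|\operatorname{enc}(w)|)$. Let $C_*$ be an integer bounding the number of intervals in Lemma 2. For a large constant $A$, set $t_j=A^jt_0$ and $T=t_{C_*+1}$.

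With probability $1-o(1)$, we have $\sup_{t\le T}|W_t|\le T$ and $|X_t|\le e^{C_2t}$ on $[t_0,T]$, where $C_2$ does not depend on $A$. Apply Lemma 2 to $X-W$ with $K=CT$. Some window $[t_j,t_{j+1}]$ lies within one interval, say of type $\sigma$, and $X$ stays in $\Omega_\sigma$ throughout it. There are $O(1)$ pairs $(j,\sigma)$, so we may treat each separately.

Suppose $I\ne\emptyset$. Then (6), with $h=1$, gives $|PX_{t_{j+1}-1}|\le CT^2$. By (5) and convexity, the $P$-components of two solutions in $\Omega_\sigma$ driven by the same noise separate at exponential rate at least $\kappa$.

Condition on the Brownian increments after $t_j$. The values of $X_{t_j}$ that keep the solution in $\Omega_\sigma$ and satisfy the last bound lie in a slab of width
$$CT^2e^{-\kappa(t_{j+1}-t_j-1)}=o(1).$$
Since $X_{t_j}$ is independent of those increments, this case has probability $o(1)$.

Suppose $I=\emptyset$. Then $\Omega_\sigma$ is a cell, on which $b(x)=J(x-x_*)$. Put $s=t_j$. The solution of this linear equation started from $X_s$ is
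$$\bar X_t=x_*+e^{(t-s)J}\zeta-E_t,\qquad E_t=\int_t^\infty e^{(t-u)J}dW_u,\qquad\zeta=X_s-x_*+E_s.$$
Here $E_t$ is a stationary, time-reversed Ornstein–Uhlenbeck process, and $E_s$ is independent of $X_s$. With probability $1-o(1)$, all of the following hold:

- $|E_t|\le t$ for all $t\ge s$;
- $|\zeta|\le2e^{C_2s}$;
- for every wall $i$, $|(\Pi_\lambda\nu_i)\cdot\zeta|\ge1/n$, where $\lambda$ is the largest eigenvalue with $\Pi_\lambda\nu_i\ne0$.

Choose $A$ large in terms of $C_2$, $\kappa$ and the gaps between eigenvalues. Then the leading exponential dominates $\ell_i(\bar X_t)$ for all $t\ge As$, so $\bar X$ meets no wall after that time. Since $X=\bar X$ on the window, $X$ stays in this cell forever.

The limiting token law is therefore within $o(1)$ of the law at time $T$, and (a) applies. ∎

**Comment.** The upper bound permits initial means of exponential size. With means of polynomial size it would be trivial: rounding the mean to a fine constant mesh barely changes the initial law, and leaves only polynomially many cases.

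## 4. Turing-computability construction

**Theorem 2.** *Let $M$ be a one-tape Turing machine and let $\eta>0$. There is a pinball model on $\mathbb R^4$, with tokens "accept", "reject" and "running", whose network is time-independent and bias-free, has rational weights, and satisfies $\operatorname{Lip}(f)\le\eta$.*

*For every word $w$ and every $r\ge1$, the run from $\mathcal N(r\operatorname{enc}(w),I_4)$ has the following properties with probability at least $1-Ce^{-cr^2}$.*

- *If $M$ halts after $S$ steps, the token equals its verdict for all $t\ge C(S+1)^2$.*
- *If $M$ never halts, the token is "running" for all $t\ge0$.*

*The constants depend only on $M$ and $\eta$.*

**Proof.** We build a racetrack in $\mathbb R^3$ that executes one stack instruction per lap. A fourth coordinate records the scale of the track, which grows exponentially.

*Step 1: Rectangles.* We use the Cantor encoding of [8, 23]. Number the stack symbols $0,\dots,g-1$, put $B=2g$, and assign to a string $s=s_1\dots s_l$ the interval
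$$[s]=\sum_{i=1}^l2s_iB^{-i}+[0,B^{-l}].$$
Prefix-incomparable strings receive disjoint intervals. Number the control states. Represent state $k$ with stacks $s,s'$ by the whole rectangle $(2k+[s])\times[s']$.

An instruction replaces two prefixes and the control state. It is therefore a positive diagonal affine map from a **source** rectangle onto a **target** rectangle. It maps the rectangle of each configuration onto that of its successor. We include the full squares of halting states among the sources.

Call a family of rectangles **columnar** if it can be distributed among disjoint closed vertical strips so that rectangles in the same strip have disjoint $y$-projections. The sources are columnar. So are the targets, by the last observation of Section 2.4.

*Step 2: Shears.* A **shear** adds to one coordinate a bounded, continuous, piecewise linear function $\psi$ of the other.

For large $H_0$, three shears translate the members of a columnar family so that the $i$th is centered at $(iH_0,iH_0)$. The first separates all $y$-projections. The second places the centers horizontally, and the third places them vertically.

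Once the rectangles are this far apart, we can shear them independently. In coordinates centered on one rectangle, the successive updates
$$y\leftarrow y+x,\qquad x\leftarrow x+(\mu-1)y,\qquad y\leftarrow y-x/\mu,\qquad x\leftarrow x-\mu(\mu-1)y$$
produce $(\mu x,y/\mu)$. We can therefore perform all instructions simultaneously in three stages.

1. A first list of shears spreads out the sources and gives each non-halting source the width of its target.
2. On the $i$th resulting rectangle, a map $y\mapsto y/\lambda_i$ corrects the height.
3. A second list spreads out the resulting columnar family, then undoes the shears that spread out the targets.

Translate this construction upward by a large integer $y_0$, so that $y\ge1$ during every shear. We still perform stage 2 about $y=0$, so it sends $y_0$ to $y_0/\lambda_i$. One extra vertical shear at the start of the second list repairs this.

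Let $E$ be an integer bounding $|x|$ on the rectangles throughout these operations. Just after the sources are spread out, insert an **ejection** shear. It adds $2E+3$ to $x$ on accepting squares, subtracts $2E+3$ on rejecting squares, and fixes the other sources. All data can be chosen rational.

*Step 3: The track.* Write
$$\operatorname{sat}(u)=\min(1,\max(0,u)),\qquad D_a(u)=u-\min(a,\max(-a,u)).$$
To a shear with function $\psi$, associate the pulse
$$\operatorname{sat}(z-a+\psi)-\operatorname{sat}(z-a).$$
It has the sign of $\psi$, vanishes outside a bounded window of $z$, and has integral $\psi$ over $z$.

Choose the offsets $a$ so that the windows are disjoint and correctly ordered. Put the first list in $(1,H)$ and the second in $(-H,-1)$, for a large $H$. Let $\varphi_x$ and $\varphi_y$ be the sums of the horizontal and vertical pulses, each clipped to $[-y_+,y_+]$, where $y_+=\max(y,0)$. Both are bounded by 1.

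Let $\chi_i(x)\in[0,1]$ be continuous piecewise linear bumps with disjoint supports, where $\chi_i=1$ on the $x$-projection of the $i$th rectangle in stage 2. Define
$$\begin{aligned}
\dot x&=\varphi_x+2D_E(x),\\
\dot y&=\varphi_y-D_H(z),\\
\dot z&=\operatorname{sat}(y)-\sum_i\lambda_i\min\{\operatorname{sat}(-\lambda_iy),\chi_i(x),\operatorname{sat}(1+z)\}\\
&\qquad-\min\{\operatorname{sat}(-y),\operatorname{sat}(1-z)\}.
\end{aligned}\tag{9}$$
This is a finite ReLU network with rational weights. Follow a point of the $i$th non-halting source from $z=0$.

- While $0\le z\le H$, we have $y\ge1$ and $\dot z=1$. The pulses perform the first list exactly.
- For $z\ge H$, $x$ is constant and the flow conserves $\Xi(y)+\Xi(-\lambda_iy)+(z-H)^2/2$, where $\Xi(u)=\int_0^u\operatorname{sat}$. The point therefore returns to $z=H$ with $y$ replaced by $-y/\lambda_i$.
- It then travels to $z=-H$. Here $y<0$, so the pulses vanish, $x$ and $y$ are constant, and $\dot z<0$.
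- For $z\le-H$, the flow conserves $\Xi(y)+\Xi(-y)+(z+H)^2/2$. This turn reverses the sign of $y$.
- Finally, the point performs the second list and returns to $z=0$.

Thus a lap executes one instruction and keeps $|x|\le E$. By compactness, lap times are bounded above and below by positive constants.

On an accepting square, the ejection pulse drives $x$ to at least $E+3$. Since $\dot x>0$ whenever $x\ge E+1$, it stays at least $E+3$ forever. Rejection is symmetric.

*Step 4: Outrunning the noise.* Multiply every bias in (9) by a new coordinate $\rho$, and set $\dot\rho=0$. Multiply the resulting bias-free network by a small rational $\varepsilon>0$ to obtain $f$ with
$$L=\operatorname{Lip}(f)\le\min(\eta,1/8).$$
Let $\Psi_t$ be the flow of $f$. For $\rho>0$, its trajectories are $\rho\,(1,\pi(\varepsilon t))$, where $\pi$ solves (9).

Define the accepting region by $x>(E+1)|\rho|$ and the rejecting region by $x<-(E+1)|\rho|$. The rest is "running". These regions are cones, so $X_t$ has the same token as $Z_t=e^{-t/2}X_t$. By homogeneity,
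$$dZ_t=f(Z_t)\,dt+e^{-t/2}dW_t.$$
Put
$$m_k=\sup_{k\le t\le k+1}\Big|\int_k^te^{-s/2}dW_s\Big|.$$
The Gaussian maximal inequality gives $\Pr(m_k>re^{-k/4})\le C\exp(-cr^2e^{k/2})$. So, with probability at least $1-Ce^{-cr^2}$,
$$|Z_0-r\operatorname{enc}(w)|\le r\qquad\text{and}\qquad m_k\le re^{-k/4}\ \text{ for all }k.$$

On this event, one exact trajectory shadows the entire run. Gronwall's inequality gives $|Z_t-\Psi_{t-k}(Z_k)|\le e^Lm_k$ on $[k,k+1]$. Set $z_k=\Psi_{-k}(Z_k)$. For $0\le t\le j+1$,
$$|\Psi_t(z_{j+1})-\Psi_t(z_j)|\le e^{L(j+2)}m_j\le Cre^{-j/8}.$$
Hence $z_j$ converges to some $z_\infty$. Summing over $j\ge\lfloor t\rfloor$ yields
$$|Z_t-\Psi_t(z_\infty)|\le Cr\qquad\text{for all }t\ge0.\tag{10}$$

Let $\pi_w$ be the center of the initial configuration's rectangle in the plane $z=0$. Both sides of this rectangle have length at least $B^{-n-1}$. For a large even integer $C_0$, put
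$$\operatorname{enc}(w)=C_0B^{n+1}(1,\pi_w).$$
This is an integer vector with $O(n+1)$ bits, computable in $\mathsf{TC}^0$. By (10) at $t=0$, we have $z_\infty=\rho\,(1,\pi)$ with
$$\rho\ge\tfrac12rC_0B^{n+1},\qquad|\pi-\pi_w|<\tfrac12B^{-n-1}.$$
Near the initial rectangle, the track's velocity is $(0,0,1)$. So $\pi$ lies on a trajectory through that rectangle, and this trajectory simulates $M$ exactly.

For large $C_0$, the error in (10) is less than $\rho/(E+2)$. The token is then "running" whenever the exact track has $|x|\le E$, and is the verdict once it has $|x|\ge E+3$. Halting after $S$ steps takes $O((S+1)^2)$ laps, which finishes the proof. ∎

**Corollary.** *In polynomial time, curl-free pinball models decide exactly the languages in $\mathsf{TC}^0$, and general pinball models decide exactly those in $\mathsf{P/poly}$.*

*At infinite time, among time-independent networks with $\operatorname{Lip}(f)<1/2$, a model in dimension four solves the halting problem, while no curl-free model does so in any dimension.*

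**Proof.** For a $\mathsf{TC}^0$ language, take $d=1$ and $f=0$, let the encoder output the answer as $\pm1$, and read the sign at time 1. Theorem 1(a) gives the converse.

For $\mathsf{P/poly}$, apply Theorem 2, with a large constant $r$, to a machine that evaluates circuits. The encoder supplies the circuit together with the word. Conversely, Step 2 of the proof of Theorem 1 does not use symmetry. Computing (7) one step at a time and derandomizing gives polynomial-size circuits.

At infinite time, apply Theorem 2 to a universal machine and merge the two halting tokens. The limiting probabilities exist. Indeed, by Borel–Cantelli the shadowing argument almost surely gives a limit $z_\infty$, with error in (10) tending to zero. Let $x(t)$ and $\rho$ be the coordinates of $\Psi_t(z_\infty)$. To make the argument apply for either sign of $\rho$, use $|\rho|$ as the multiplier of the biases in Step 4, which changes nothing for $\rho>0$.

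The limit $z_\infty$ has $\rho\ne0$ almost surely, since this coordinate is Gaussian. By (9), $|x(t)|$ increases at rate at least $\varepsilon|\rho|/2$ whenever $|x(t)|\ge(E+\frac34)|\rho|$. So it either stays below that level or tends to infinity, and the token is eventually constant.

Finally, the halting problem is not in $\mathsf{P/poly}$: diagonalization gives a decidable language outside $\mathsf{P/poly}$, and that language reduces to halting in polynomial time. Theorem 1(b) therefore excludes every curl-free model in the stated class. ∎

**Comment.** The antisymmetric part of every Jacobian in Theorem 2 has norm at most $\eta$. Making the curl smaller slows the machine only by a constant factor.

## 5. Future work

### 5.1 Theoretical extensions

We have not proved Theorem 1(b) without its eigenvalue condition. Flat directions of the potential allow slow Brownian exploration, so the token need not settle in polynomial time.

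Other open cases include smooth activations and prompts that alter the weights or biases arbitrarily. We also do not know whether Theorem 2 holds in dimension three.

### 5.2 Empirical validation

Our results concern the continuous-time equation and states with polynomially many bits. Coarse discretization or fixed precision may behave differently. A natural experiment would compare gradient-parametrized and unconstrained networks of equal size on state tracking, holding the network fixed while the input length and sampling time grow.

### 5.3 Architecture

In the setting studied here, parametrizing the drift by an energy has a computational cost: no increase in the fixed width or depth recovers polynomial-time universality, unless $\mathsf{TC}^0=\mathsf{P/poly}$. Architectures intended to reason by iteration may therefore benefit from keeping a rotational component.

## 6. Conclusion

For a fixed ReLU pinball run for polynomial time, the $\mathsf{TC}^0$ limitation requires only that the network be a gradient, however poorly it matches a score. An arbitrarily small departure from that condition permits universal computation in four dimensions, with quadratic slowdown and an error bound valid for all time.
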